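# On Risk Minimization by Weighted Voting in Label Ranking: A Proof by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hüllermeier and Fürnkranz showed that, given correct pairwise preference probabilities, *ranking by pairwise comparison* with weighted voting maximizes the expected Spearman rank correlation. We give a short, self-contained proof of this theorem. It rests on a single count, the number of labels that a given label precedes, which is applied once to the true ranking and once to the prediction. The risk then splits into one term for each pair of labels, and the only inequality required is $a\le\max(a,b)$. The rearrangement argument on which the usual proofs depend is no longer needed. Ties require no separate treatment, and the same calculation yields the converse of the theorem and the exact excess risk of any prediction.

## 1 Introduction

In *label ranking*, a learner has to predict a total order of a finite set of labels. A convenient way of doing so is *ranking by pairwise comparison* (RPC): one estimates, for any two labels, the probability that the first precedes the second, regards these estimates as votes, and sorts the labels by their vote totals. The main theoretical result of Hüllermeier and Fürnkranz [7, Theorem 1] justifies the last step. If the estimates are correct, the prediction has the smallest possible expected sum of squared rank distances.

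For a finite sample of rankings, the corresponding least-squares property of Borda's rule is classical; see Kendall [8] and Cook and Seiford [2]. The shortest proof known to us first reduces the problem to the maximization of a scalar product over all permutations, as in [3, Section 2]. It then solves that problem by the rearrangement inequality [6, Theorem 368].

Our aim is to dispense with the second stage. The count that turns pairwise probabilities into expected ranks can be used again, in the opposite direction, to turn the scalar product into a sum over pairs. What remains is a choice between two numbers for each pair. Identities of this pairwise type have been used before, notably by Ailon [1], and we discuss them after the proof. Our contribution is the simplified argument, in which one count does both jobs.

Section 2 fixes the setting. Section 3 gives the proof and compares it with earlier ones. Section 4 applies the same count to the position error, and Section 5 concludes.

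## 2 Label Ranking

### 2.1 Problem Setting

Let $\lambda_1,\dots,\lambda_m$ be the labels, $m\ge 2$. A ranking is a permutation $\sigma\in\mathcal S_m$, where $\sigma(i)$ is the position of $\lambda_i$ and position 1 is the top. Throughout, we fix an instance $\mathbf x$, and all probabilities and expectations are conditional on it. The true ranking $\tau$ is random, with an arbitrary distribution on $\mathcal S_m$.

The loss of a prediction $\sigma$ is

$$
D(\sigma,\tau)=\sum_{i=1}^m\big(\sigma(i)-\tau(i)\big)^2, \tag{1}
$$

and its *risk* is $\mathbb E\,D(\sigma,\tau)$. Since Spearman's rank correlation equals $1-6D/(m(m^2-1))$, minimizing the risk is the same as maximizing the expected correlation.

### 2.2 Ranking by Pairwise Comparison

The pairwise models of RPC deliver a number $\mathcal R(\lambda_i,\lambda_j)$ for all $i\ne j$. As in [7], we assume these to be the correct probabilities,

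$$
\mathcal R(\lambda_i,\lambda_j)=\mathbb P\big(\tau(i)<\tau(j)\big). \tag{2}
$$

*Weighted voting* gives $\lambda_i$ the score $S_i=\sum_{j\neq i}\mathcal R(\lambda_i,\lambda_j)$ and lists the labels by decreasing score, with ties broken arbitrarily. Its possible outputs are thus the rankings $\sigma$ such that

$$
\sigma(i)<\sigma(j)\quad\Longrightarrow\quad S_i\ge S_j . \tag{3}
$$

We call these rankings *sorted*. At least one always exists.

In [7, Theorem 1], the prediction is required to satisfy $\sigma(i)\le\sigma(j)$ whenever $S_i\ge S_j$. This condition implies (3) and is equivalent to it for distinct scores. Condition (3) also covers every way of breaking ties, as allowed in [7, footnote 1].

## 3 Minimizing the Ranking Error

### 3.1 Spearman's Rank Correlation

The "if" part of the following statement is the theorem of Hüllermeier and Fürnkranz.

**Theorem 1** *Assume (2). A ranking $\sigma$ minimizes $\mathbb E\,D(\sigma,\tau)$ over $\mathcal S_m$ if and only if it is sorted.*

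**Proof:** For any ranking $\pi$, count the labels that $\lambda_i$ precedes:

$$
v_\pi(i)=\#\{j:\pi(i)<\pi(j)\}=m-\pi(i).
$$

These counts are $0,\dots,m-1$ in some order, so $q=\sum_i v_\pi(i)^2$ does not depend on $\pi$. By (2) and linearity of expectation, $\mathbb E\,v_\tau(i)=S_i$. Hence, for every $\sigma$,

$$
\begin{aligned}
\mathbb E\,D(\sigma,\tau)
=\mathbb E\sum_i\big(v_\sigma(i)-v_\tau(i)\big)^2
&=2q-2\sum_i v_\sigma(i)\,S_i\\
&=2q-2\sum_{(i,j):\,\sigma(i)<\sigma(j)}S_i .
\end{aligned}\tag{4}
$$

In the last sum, each pair of labels $\{\lambda_i,\lambda_j\}$ occurs once and contributes the score of the label that $\sigma$ puts first. This is at most $\max(S_i,S_j)$, with equality for all pairs exactly when $\sigma$ is sorted. □

As an illustration, take the distribution from [7, Section 2.2], under which the orders $\lambda_1\succ\lambda_2\succ\lambda_3$, $\lambda_3\succ\lambda_2\succ\lambda_1$ and $\lambda_2\succ\lambda_1\succ\lambda_3$ have probabilities $0.5$, $0.3$ and $0.2$. Here $q=5$ and $(S_1,S_2,S_3)=(1.2,\,1.2,\,0.6)$. The two sorted rankings collect $1.2$ from each of the three pairs, so both have risk $10-2\cdot 3.6=2.8$. The order $\lambda_1\succ\lambda_3\succ\lambda_2$ collects only $0.6$ from the pair $\{\lambda_2,\lambda_3\}$ and has risk $10-2\cdot 3=4$.

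In general, every pair that is put in the wrong order costs twice its score gap.

**Corollary 2** *Assume (2), and let $\hat\tau$ be sorted. For every $\sigma\in\mathcal S_m$,*

$$
\mathbb E\,D(\sigma,\tau)-\mathbb E\,D(\hat\tau,\tau)
=2\sum_{(i,j):\,\sigma(i)<\sigma(j)}\max(S_j-S_i,\,0).
$$

**Proof:** Subtract (4) for $\hat\tau$ from (4) for $\sigma$, pair by pair, and use $\max(S_i,S_j)-S_i=\max(S_j-S_i,0)$. □

### 3.2 Comparison with Earlier Proofs

The proof in [7, Appendix A] has three parts. One lemma identifies $m-S_i$ with the expected position of $\lambda_i$. A bias–variance decomposition then reduces the risk to the squared distance between the prediction and the vector of expected positions. A second lemma, which comes down to a rearrangement inequality, finds the permutation closest to this vector.

The shorter standard route replaces the bias–variance decomposition by the observation that all rank vectors have the same Euclidean length. We have taken over this observation, which gives the first line of (4). The relation $\mathbb E\,v_\tau(i)=S_i$ is likewise standard and is the content of [7, Lemma 6].

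The difference lies in what follows the first line of (4). At this point, one still has to show that sorting maximizes $\sum_i v_\sigma(i)S_i$ among all $m!$ rankings. Unless the rearrangement inequality is simply quoted, this is usually done in one of two ways:

- *By exchanges.* One computes the effect of transposing two misordered labels. One then shows that repeated exchanges reach the given sorted ranking, or else that every optimum is sorted and that all sorted rankings have the same value.
- *By summation by parts.* One rewrites the objective through the score totals of the first $k$ positions. One then solves a further optimization problem for each $k$, by showing that the $k$ highest scores have the largest total among all sets of $k$ labels.

In our proof, this stage is replaced by the second line of (4), which merely inserts the definition of $v_\sigma(i)$. There are no exchanges, no induction, and no optimization over sets of labels. The standard proof is already short, so the saving is modest in length, but it removes the one step that needed a theorem or a separate argument.

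Note that the stage in question cannot be skipped by appealing to the least-squares property of the mean. Fujishige and Nakada [5] recently used that property to give a simple account of scoring rules, including Borda's. Their least-squares problem ranges over all real vectors, whereas the prediction in Theorem 1 has to be a permutation.

Pairwise expressions for Spearman's distance are not new. Its representation as a weighted number of inversions goes back at least to Durbin and Stuart [4], and Sack and Úlfarsson [9, Theorem 2.5] obtain an identity of this kind by counting coefficients. The closest work is that of Ailon [1] on online ranking. He observes that the linear loss $\sum_i\sigma(i)s_i$ differs by a constant from the sum of the gaps $|s_i-s_j|$ over misordered pairs. He states this for binary vectors $s$ and verifies it for rank vectors by adjacent transpositions. His lower-bound argument also writes the optimal position loss as a sum over pairs. Theorem 1 could be deduced from any of these inversion identities by averaging over $\tau$, and Corollary 2 is Ailon's relation for the real vector $(S_1,\dots,S_m)$. The proof above does not have to establish such an identity first, because it charges each pair the score of its leading label rather than a gap.

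## 4 Minimizing the Position Error

The other optimality theorem for sorting in [7] follows from the same count. Suppose that there is a single random target label $\lambda_T$, and let $p_i=\mathbb P(T=i)$. The normalized *position error* of a prediction $\sigma$ is $(\sigma(T)-1)/(m-1)$. The "if" part below is [7, Theorem 3].

**Theorem 3** *A ranking $\sigma$ minimizes the expected position error if and only if $\sigma(i)<\sigma(j)$ implies $p_i\ge p_j$.*

**Proof:** Exactly $\sigma(j)-1$ labels precede $\lambda_j$. Therefore,

$$
\mathbb E\big(\sigma(T)-1\big)=\sum_j\big(\sigma(j)-1\big)\,p_j
=\sum_{(i,j):\,\sigma(i)<\sigma(j)}p_j
\;\ge\;\sum_{i<j}\min(p_i,p_j).
$$

Equality holds exactly under the stated condition, which is met by sorting the labels by decreasing probability. □

## 5 Concluding Remarks

Counting pairs gives a direct explanation of why weighted voting is optimal for Spearman's rank correlation. Up to a constant and a negative factor, the risk is a sum of rewards, one for each pair of labels, and the reward is the score of the label placed first. Since it depends on that label alone, the best decisions for all pairs can be realized by a single ranking.

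This also clarifies the contrast with Kendall's tau. By linearity, the expected number of discordant pairs is $\sum_{\sigma(i)<\sigma(j)}\mathbb P(\tau(j)<\tau(i))$, so it too is determined by the pairwise probabilities, as shown in [7, Theorem 2]. Here, however, each term depends on both labels. The best decisions for individual pairs may then form a cycle, in which case no ranking realizes all of them.
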